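\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Order Barriers for Finitely Parametrised Approximations of Differential Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

We study how accurately finitely many parameters can describe one time step of the input-affine differential inclusion
\begin{equation}\label{sys}
\dot x(t)=f(x(t))+\sum_{i=1}^m g_i(x(t))\,v_i(t),\qquad v(t)\in[-1,1]^m,\quad x(0)=x_0,
\end{equation}
where the vector fields are smooth. An \emph{input} is a bounded measurable function $v:[0,1]\to\R^m$, taken up to null sets. The set $\V$ of \emph{admissible} inputs consists of those with values in $[-1,1]^m$. Let $\phi_h(x_0,v)$ be the state at time $h$ when the system is driven by $v(t/h)$, so that the reachable set is $\phi_h(x_0,\V)$. If $\V$ is replaced by another set $W$ of inputs, the \emph{local error} is
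\[
\epsilon(W,h)=\sup_{v\in\V}\ \inf_{w\in W}\|\phi_h(x_0,v)-\phi_h(x_0,w)\|.
\]
It measures how far $\phi_h(x_0,W)$ must be inflated to cover the reachable set.

Finite-dimensional sets of controls were used by Ferretti \cite{Fe} for linear systems and by Veliov \cite{V} for input-affine ones. Krastanov and Veliov \cite{KV} constructed second-order schemes for two non-commuting input fields. Gr\"une and Kloeden \cite{GK} gave schemes of any order in terms of the iterated integrals of a given input. \v{Z}ivanovi\'c and Collins \cite{ZC} turned this approach into a rigorous reachability method. They take a finitely parametrised family $W$, and obtain a local error of $O(h^{r+1})$ provided that the iterated integrals of length at most $r$ of each admissible input are matched by a member of $W$. Both \cite[Section 4.2.5]{ZC} and its sequel \cite{Z20} propose to reach arbitrarily high order by adding parameters.

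This is plausible, since there are only finitely many equations to solve. However, it does not seem to have been asked whether \emph{any} finitely parametrised family can solve them. We show that there is a highest attainable order, and we determine it when there are at least nine inputs. Throughout, a finitely parametrised family is a uniformly bounded set of inputs whose primitives depend H\"older continuously on a parameter in a bounded subset of $\R^p$. Our results are the following.
\begin{itemize}
\item For every $m$, there is a family with $O(m^3)$ parameters whose local error is $O(h^4)$ for every system \eqref{sys} (Theorem \ref{four}). Polynomial inputs of bounded degree cannot achieve this.
\item For $m\ge9$, there is one polynomial system on which every finitely parametrised family has local error at least $ch^4$, with $c>0$ depending on the family. In fact, a bounded set $W$ with error $o(h^4)$ on this system must approximate arbitrarily well, in the uniform distance between primitives, \emph{every} admissible input that acts through the ninth component alone (Theorem \ref{barrier}).
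\item If the members of $W$ must themselves be admissible and $m\ge7$, the best possible local error is $O(h^3)$ (Theorems \ref{three} and \ref{constrained}).
\item For every $m\ge1$, there is a polynomial system on which no finitely parametrised family has local error $o(h^{13})$ (Theorem \ref{single}).
\end{itemize}

The obstructions known to us concern particular kinds of inputs. Stoll \cite{St} showed that boundedly many switchings suffice for iterated integrals of length two, and Fuller's phenomenon \cite{ZB} shows that this fails for longer ones. But a Fuller control is still described by a few parameters. The order barriers for splitting methods in \cite{BLM} concern impulsive controls. Our lower bounds assume nothing about the shape of the inputs.

The proofs use inputs that are uniquely determined by finitely many iterated integrals. Sign-definite iterated integrals are a classical obstruction to controllability, see \cite{BLM}, and Prei\ss{} \cite{P} has studied how relations holding along a path are encoded in its iterated integrals. We apply such relations successively, using each component already determined as a coefficient for the next, so that the length of the integrals stays at four. The resulting inputs form a universal formula. The idea of building one from narrow pulses and equidistribution comes from Boshernitzan \cite{Bo}; see also \cite{BP}. The upper bound uses resonant sinusoids, as in nonholonomic motion planning \cite{MS}.

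Section \ref{prel} collects the standard facts that we need. Section \ref{scheme} defines the families and gives a criterion for a lower bound. Section \ref{est} treats local errors of third, fourth and higher order in turn. Constraints and systems with few inputs are considered in Section \ref{gen}, and Section \ref{concl} lists what remains open.

\section{Preliminaries}\label{prel}

Vectors carry the maximum norm, and $\|\cdot\|_2$ is the norm of $L^2[0,1]$. We put $\hat v(t)=\int_0^t v(s)\,ds$ and compare inputs in the metric
\[
\rho(v,w)=\|\hat v-\hat w\|_\infty .
\]
Convergence in $L^1$ implies convergence in $\rho$. Step functions on uniform grids with values in $\{-1,1\}^m$ are $\rho$-dense in $\V$.

Set $v_0=1$. For words $\alpha$ in the letters $0,\dots,m$, the \emph{iterated integrals} are
\[
I_\emptyset(v;t)=1,\qquad I_{\alpha i}(v;t)=\int_0^t I_\alpha(v;s)\,v_i(s)\,ds .
\]
The vector $S_r(v)=(I_\alpha(v;1))_{1\le|\alpha|\le r}$ is the truncated signature of the path $(t,\hat v(t))$. For the next two theorems, see \cite{Fl}, \cite{GK} and \cite{FV}.

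\begin{theorem}\label{fliess}
For a system \eqref{sys} there are smooth functions $c_\alpha$ such that
\[
\phi_h(x_0,v)=\sum_{|\alpha|\le r}h^{|\alpha|}c_\alpha(x_0)\,I_\alpha(v;1)+O(h^{r+1})
\]
as $h\to0$, uniformly for $x_0$ in a compact set and $\|v\|_\infty\le M$.
\end{theorem}

\begin{theorem}\label{compact}
The set of inputs with $\|v\|_\infty\le M$ is compact in the metric $\rho$, and $S_r$ is continuous on it.
\end{theorem}

We use Kronecker's theorem in the following form \cite[Chapter XXIII]{HW}.

\begin{theorem}\label{kron}
If $\psi_0,\dots,\psi_{N-1}$ are linearly independent over $\mathbb Q$, then the vectors $(\omega\psi_0,\dots,\omega\psi_{N-1})$ with $\omega>0$ are dense modulo $\mathbb Z^N$.
\end{theorem}

A \emph{quantity of weight $k$} is an expression $\sum_{|\alpha|\le k}b_\alpha I_\alpha(w;t)$ with constant real or complex coefficients, regarded as a function of the input $w$ and of $t$. Thus $t$ and $\hat w_i$ have weight $1$. If $F$ and $G$ have weights $k$ and $l$, then $FG$ and $\int_0^tF\,dG$ have weight $k+l$, by the shuffle identity. If $S_r(w)=S_r(v)$, every quantity of weight $r$ takes the same value at $t=1$ for $w$ and for $v$.

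\section{Approximation Scheme}\label{scheme}

\subsection{Finitely parametrised families}

\begin{definition}\label{fam}
A set of inputs $W=\{w(a,\cdot)\mid a\in A\}$ is \emph{finitely parametrised with constants} $(p,\gamma,L,M)$, where $\gamma,L>0$ and $M\ge1$, if $A\subset[-1,1]^p$ and
\[
\|w(a,\cdot)\|_\infty\le M,\qquad \rho\bigl(w(a,\cdot),w(a',\cdot)\bigr)\le L\|a-a'\|^\gamma\qquad(a,a'\in A).
\]
\end{definition}

This includes the polynomial, step and sinusoidal families of \cite{ZC,Z20}, as well as step functions with boundedly many movable switching times. The case $M=1$ means that $W\subset\V$. Some modulus of continuity has to be imposed, because all of $\V$ is a continuous image of an interval by the Hahn--Mazurkiewicz theorem.

\subsection{Rigid inputs}

Our lower bounds hold for the polynomial system
\[
\Sigma_r:\qquad \dot x_{\alpha i}=x_\alpha v_i\quad(|\alpha|<r,\ 0\le i\le m),\qquad x(0)=0,
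\]
where $x_\emptyset$ stands for the constant $1$. Its state at time $h$ has the components $h^{|\alpha|}I_\alpha(v;1)$. Hence
\begin{equation}\label{test}
\epsilon(W,h)\ge h^r\sup_{v\in\V}\ \inf_{w\in W}\|S_r(v)-S_r(w)\|\qquad(0<h\le1).
\end{equation}

\begin{definition}
An input $v\in\V$ is \emph{$(r,M)$-rigid} if $S_r(w)=S_r(v)$ and $\|w\|_\infty\le M$ imply $w=v$. It is \emph{$r$-rigid} if this holds for every $M$.
\end{definition}

\begin{lemma}\label{crit}
Fix $m$, $r$ and $M\ge1$, and consider the system $\Sigma_r$.
\begin{itemize}
\item[(a)] If a set $W$ is bounded by $M$ and $\epsilon(W,h)=o(h^r)$, then its $\rho$-closure contains every $(r,M)$-rigid input.
\item[(b)] Suppose that, for some $b>0$ and every $N\ge1$, there are $2^N$ inputs that are $(r,M)$-rigid and have mutual distances at least $b/N$. Then for all $p,\gamma,L$ there is $c>0$ such that $\epsilon(W,h)\ge ch^r$ for all $h\le1$ and all families with constants $(p,\gamma,L,M)$.
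\end{itemize}
\end{lemma}

\begin{proof}
Let $v$ be $(r,M)$-rigid and $\delta>0$. By Theorem \ref{compact}, there is $c(v,\delta)>0$ such that $\|S_r(w)-S_r(v)\|\ge c(v,\delta)$ whenever $\|w\|_\infty\le M$ and $\rho(w,v)\ge\delta$. So if $v$ has distance at least $\delta$ from $W$, then \eqref{test} gives $\epsilon(W,h)\ge c(v,\delta)h^r$. This proves (a).

For (b), put $\delta=b/(4N)$. Subdividing $[-1,1]^p$ covers $W$ by $\lceil2(L/\delta)^{1/\gamma}\rceil^p$ sets of diameter at most $\delta$. Fix $N$ so large that this number is less than $2^N$, and take the corresponding rigid inputs $v^j$. If all of them were closer than $\delta$ to $W$, two would be within $3\delta<b/N$ of each other. So one has distance at least $\delta$ from $W$, and we can take $c=\min_jc(v^j,\delta)$.
\end{proof}

The constant in (b) does not depend on the individual family. The bound therefore persists if $W$ is adapted to the system and to the step size, as long as $(p,\gamma,L,M)$ stay fixed.

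\section{Local Error Estimates}\label{est}

\subsection{Local error of $O(h^3)$}

Third order can be reached with admissible inputs. This is essentially Stoll's result \cite{St}, and we recall the argument for completeness.

\begin{theorem}\label{three}
Let $W$ consist of the admissible step functions with at most $(m+2)2^m$ pieces. Then $S_2(W)=S_2(\V)$, and the local error is $O(h^3)$ for every system \eqref{sys}.
\end{theorem}

\begin{proof}
Take a step function with values in $\{-1,1\}^m$, and fix one such vertex $e$. Let $\tau_k$ be the lengths of the pieces with value $e$. Let $y_k\in\R^{m+1}$ be the total displacement of $(t,\hat v)$ over those pieces with other values that precede the $k$th of them. If only the $\tau_k$ are varied, $S_2$ depends on them only through $\sum_k\tau_k(1,y_k)\in\R^{m+2}$. By Carath\'eodory's theorem, this sum can be kept unchanged with nonnegative $\tau_k$ of which at most $m+2$ are nonzero. Treating each vertex in turn gives a member of $W$ with the same $S_2$. Since $W$ is compact, the claim follows by density and Theorems \ref{compact} and \ref{fliess}.
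\end{proof}

Families that depend linearly on their parameters cannot go further.

\begin{example}\label{linear}
Consider $\dot x_1=v_1$, $\dot x_2=x_1^2$ with $x(0)=0$, and let $W$ lie in a finite-dimensional space of inputs. Then there is $D>0$ with $\hat w_1(1)^2\le D\|\hat w_1\|_2^2$ for all $w\in W$. Let $v_1$ be the indicator function of $[1-\tau,1]$, where $0<\tau<\min\{1,3/D\}$. The point $(\hat v_1(1),\|\hat v_1\|_2^2)=(\tau,\tau^3/3)$ lies outside the closed set $\{y_1^2\le Dy_2\}$. Since $\phi_h(0,w)=(h\hat w_1(1),h^3\|\hat w_1\|_2^2)$, we get $\epsilon(W,h)\ge ch^3$ for $h\le1$. Thus neither the polynomial degree proposed for $O(h^4)$ in \cite[Section 4.2.5]{ZC} nor any other fixed degree is sufficient.
\end{example}

\subsection{Local error of $O(h^4)$}

One more order is gained by treating frequencies as parameters.

\begin{theorem}\label{four}
For every $m\ge1$ there is a finitely parametrised family $W$ such that
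\begin{itemize}
\item $p=O(m^3)$ and $\gamma=1$, with $L$ and $M$ depending only on $m$, and
\item for each $v\in\V$ there is $w\in W$ with $S_3(w)=S_3(v)$.
\end{itemize}
Its local error is $O(h^4)$ for every system \eqref{sys}.
\end{theorem}

\begin{proof}
The last statement follows from Theorem \ref{fliess}. We construct $w$ for a given $v\in\V$, and let $W$ be the set of all inputs so obtained.

\emph{Step 1: normalisation.} Let $\ell$ be the $L^2$-projection of $\hat v$ on the affine functions. Its slope is $\int_0^16t(1-t)v\,dt$, which has norm at most $1$. Choose an orthogonal matrix $U$ such that the components of
\[
\xi=U(\hat v-\ell)/(2\sqrt m)
\]
are orthogonal in $L^2$, with norms $\sigma_1\le\dots\le\sigma_m$. Each $\xi_i$ is $1$-Lipschitz and orthogonal to $1$ and $t$. In particular $|\xi_i|\le1$ and $\sigma_i\le1$.

For a Lipschitz path $\zeta:[0,1]\to\R^m$, consider the integrals
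\begin{gather*}
C_{ijk}=\int\zeta_i\zeta_j\,d\zeta_k\qquad(i\le j,\ i<k),\\
X_{ik}=\int\zeta_i\,d\zeta_k,\qquad Y_{ik}=\int t\,\zeta_i\,d\zeta_k+\frac12\int\zeta_i\zeta_k\,dt\qquad(i<k),\\
E_i=\int\zeta_i\,dt,\qquad F_i=\int t\,\zeta_i\,dt,\qquad G=\int\zeta\zeta^T dt .
\end{gather*}
Together with $\zeta(0)$ and $\zeta(1)$, they determine the integral along $(t,\zeta)$ of every $1$-form whose coefficients are polynomials of degree at most two. This follows by integrating the differentials of the monomials of degree at most three. This class of forms is invariant under affine changes of coordinates, and
\[
I_{ij}(v;1)=\int\hat v_i\,d\hat v_j,\qquad I_{ijk}(v;1)=\int\hat v_i\,\bigl(\hat v_k(1)-\hat v_k\bigr)\,d\hat v_j .
\]
So if $\zeta$ and $\xi$ have the same end values and the same $C,X,Y,E,F,G$, then
\begin{equation}\label{recover}
\hat w=\ell+2\sqrt m\,U^T\zeta
\end{equation}
vanishes at $0$ and satisfies $S_3(w)=S_3(v)$. If $\sigma_i=0$, we set $\zeta_i=0$ and disregard the index $i$.

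Divide $[1/4,3/4]$ into equal \emph{slots}: one for each triple $(i,j,k)$ above, one for each pair $i<k$, and $2m$ more. On each slot we use an affine coordinate $s\in[0,2\pi]$. We build $\zeta$ from pieces that vanish at the ends of the slots; components not mentioned are zero. The integrals are additive over the pieces. The \emph{residual} of an integral is its value for $\xi$ minus the contributions of the pieces already placed. If a path or piece satisfies $\|\zeta_i\|_2\le b\sigma_i$ and $|\dot\zeta_i|\le b$ for all $i$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
|C_{ijk}|\le b^3\sigma_i\sigma_j,\qquad |X_{ik}|,\,|Y_{ik}|\le2b^2\sigma_i .
\end{equation}
The number $\theta\in(0,1/2]$ used below will be fixed in Step 5.

\emph{Step 2: end values.} On $[0,1/4]$, let $\zeta_i$ run from $\xi_i(0)$ to $0$ at speed $\theta^{-2}$ and then stay at $0$. Since $|\xi_i(t)|\ge|\xi_i(0)|-t$, we have $|\xi_i(0)|^3/3\le\sigma_i^2$. So this ramp has $L^2$-norm at most $\theta\sigma_i$. Treat $[3/4,1]$ symmetrically, ending at $\xi_i(1)$.

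\emph{Step 3: the integrals $C$.} For the triple $(i,j,k)$, put $q=\lceil Q/\sigma_k\rceil$ with a constant $Q\ge4$. On its slot use the appropriate row of the following table.
\[
\begin{array}{c|c|c|c}
 &\zeta_i&\zeta_j&\zeta_k\\ \hline
i,j,k\text{ distinct}&\lambda\sigma_i\sin s\cos qs&\theta\sigma_j\sin s&\theta\sigma_k\sin qs\\
j=k&\lambda\sigma_i\sin2qs& &\theta\sigma_k\sin qs\\
j=i&\theta\sigma_i\sin qs& &\lambda\sigma_k\sin2qs
\end{array}
\]
The contribution to $C_{ijk}$ is $\lambda\theta^2q\,\sigma_i\sigma_j\sigma_k$ times $\pi/2$, $\pi/2$ and $-\pi$, respectively. A product of three sines and cosines has zero integral unless one frequency is the sum of the other two. As $q\ge4$, the only other $C$ that could be affected is $C_{ikj}$ in the first row. That contribution is a multiple of $\int_0^{2\pi}\sin2s\sin2qs\,ds=0$.

By \eqref{cs}, the residual of $C_{ijk}$ is at most $\sigma_i\sigma_j$ times a constant depending on $\theta$. Since $q\sigma_k\ge Q$, a large $Q=Q(\theta)$ lets us cancel it with $|\lambda|\le\theta$. Since $\sigma_i\le\sigma_k$ and $q\sigma_k\le Q+1$, the slopes of these pieces are bounded in terms of $m$ and $\theta$.

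\emph{Step 4: the integrals $X$ and $Y$.} For the pair $i<k$, put $q=\lceil Q'/\sigma_k\rceil$ with $Q'\ge4$, and use
\[
\zeta_i=\sigma_i\bigl(\lambda(1-\cos s)+\lambda'\sin s\bigr)\cos qs,\qquad \zeta_k=\theta\sigma_k\sin qs .
\]
All frequencies lie in $\{q-1,q,q+1\}$, so no $C$ changes. On the slot, $\int\zeta_i\zeta_k\,dt=0$ and
\[
\int\zeta_i\,d\zeta_k=\pi\lambda\theta q\sigma_i\sigma_k,\qquad
\int(s-\pi)\zeta_i\,d\zeta_k=-\pi\lambda'\theta q\sigma_i\sigma_k\Bigl(1-\frac1{4q^2-1}\Bigr).
\]
By \eqref{cs}, the residuals of $X_{ik}$ and $Y_{ik}$ are at most $\sigma_i$ times a constant depending on $m$ and $\theta$. For large $Q'=Q'(m,\theta)$, both can be cancelled with $|\lambda|,|\lambda'|\le\theta$. The slopes are again bounded in terms of $m$ and $\theta$.

\emph{Step 5: the integrals $E$ and $F$.} So far $|\zeta_i|\le3\theta\sigma_i$ on the slots, and hence $\|\zeta_i\|_2\le5\theta\sigma_i$. Since $E_i$ and $F_i$ vanish for $\xi$, their residuals are at most $5\theta\sigma_i$. Cancel them by putting $\zeta_i=\lambda(1-\cos s)+\lambda'\sin s$ on a slot of its own. This requires solving a fixed nonsingular linear system. No $C$, $X$ or $Y$ changes, because each involves two different components. We now have $\|\zeta_i\|_2\le K\theta\sigma_i$, where $K\ge5$ depends only on $m$ and not on $\theta,Q,Q'$. Fix $\theta=1/(K\sqrt m)$.

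\emph{Step 6: the matrix $G$.} Let $D=\mathrm{diag}(\sigma_i)$. For the path built so far, $D^{-1}GD^{-1}$ is positive semidefinite with trace at most $1$. The residual $D^2-G$ is therefore positive semidefinite with eigenvalues at most $1$. Write it as $\sum_{l=1}^mb_lb_l^T$ with $\|b_l\|\le1$. On the last $m$ slots put $\zeta=b_l\chi$, where $\chi$ is a multiple of $\sin s-2\sin2s$ with $\int\chi^2dt=1$. This cancels the residual of $G$. Nothing else changes, because
\[
\int\chi\,dt=\int t\chi\,dt=\int\chi\,d\chi=\int\chi^2d\chi=\int t\chi\,d\chi+\frac12\int\chi^2dt=0 .
\]
Thus $S_3(w)=S_3(v)$, and $\|w\|_\infty$ is bounded in terms of $m$.

\emph{Step 7: parameters.} On the slots, $\zeta$ consists of $O(m^3)$ terms $b\sin\nu s$ or $b(1-\cos\nu s)$, each assigned to a fixed slot and component. Here $\nu$ is a positive integer and $b\nu$ is bounded in terms of $m$. For $2^k\le\nu<2^{k+1}$ put
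\[
\iota(\nu)=(2^{-k},\,2^{-k}\nu-1)\in[0,1]^2 .
\]
If $\nu<\nu'$, then $\|\iota(\nu)-\iota(\nu')\|\ge1/(2\nu)$. Hence $\nu^{-1}\sin\nu s$ and $\nu^{-1}(1-\cos\nu s)$ are $4$-Lipschitz functions of $\iota(\nu)$ in the uniform norm. As parameters we take $b\nu$ and $\iota(\nu)$ for each term, the end values of $\xi$, the coefficients of $\ell$ and the entries of $U$. They are bounded, and \eqref{recover} is Lipschitz in them. Rescaling them into $[-1,1]^p$ finishes the proof.
\end{proof}

\begin{remark}
For $m\ge2$, arbitrarily fast oscillations cannot be avoided. If $v_1=\cos2\pi\nu t$, $v_2=\sin2\pi\nu t$ and $S_3(w)=S_3(v)$, then $\|w_2\|_2\ge\int\hat w_1w_2\,dt/\|\hat w_1\|_2=1/\sqrt2$. On the other hand, $\|\hat w_2\|_2=\|\hat v_2\|_2\to0$ as $\nu\to\infty$.
\end{remark}

\subsection{Higher order local error}

To show that fourth order is the limit, we construct many $4$-rigid inputs. Fix an input $v$. We say that the component $j$ is \emph{determined} if $\hat w_j=\hat v_j$ for every input $w$ with $S_4(w)=S_4(v)$. The component $0$, with $\hat v_0=t$, is always determined. The next two lemmas produce new determined components from old ones.

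\begin{lemma}\label{quot}
Let $F$ and $G$ be quantities of weights $1$ and $2$ that involve only determined components. If, for the input $v$, we have $F>0$ on $[0,1]$ and $\hat v_j=G/F$, then the component $j$ is determined.
\end{lemma}

\begin{proof}
Let $S_4(w)=S_4(v)$. Then $F$ and $G$ are the same functions of $t$ for both inputs. The integral $J(w)=\int_0^1(F\hat w_j^2-2G\hat w_j)\,dt$ has weight $4$. Hence
\[
0=J(w)-J(v)=\int_0^1F\,(\hat w_j-\hat v_j)^2\,dt .\qedhere
\]
\end{proof}

\begin{lemma}\label{osc}
Let $\psi\in C^1[0,1]$ satisfy $\psi(0)=0$ and $\dot\psi>0$. Suppose that each of $\psi$ and $\psi^2$ is a constant multiple of the primitive of a determined component. If
\[
\hat v_j+\ii\hat v_k=\delta\,(e^{\ii\omega\psi}-1)
\]
with real $\delta$ and $\omega$, then the components $j$ and $k$ are determined.
\end{lemma}

\begin{proof}
For $w$ with $S_4(w)=S_4(v)$, put $z=\hat w_j+\ii\hat w_k$, $Z(t)=\int_0^tz\,d\psi$ and
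\[
J(w)=\int_0^1\bigl|z-\ii\omega Z-\ii\omega\delta\psi\bigr|^2\,d\psi .
\]
Then $J(v)=0$. On these inputs, $z$, $\psi$ and $\psi^2$ are given by quantities of weight $1$, and $Z$ by one of weight $2$. When the square is expanded, every term has weight $4$ except for a multiple of $\int|Z|^2d\psi$. For that term, integration by parts gives
\[
\int_0^1|Z|^2\,d\psi=2\,\mathrm{Re}\int_0^1z\,\overline Z\ d\bigl(\psi(1)\,\psi-\psi^2/2\bigr),
\]
which has weight $4$ as well. Therefore $J(w)=0$. So $Z$ solves $\dot Z=\ii\omega\dot\psi\,(Z+\delta\psi)$ with $Z(0)=0$, which determines $Z$ and hence $z$.
\end{proof}

\begin{theorem}\label{barrier}
Let $m\ge9$, and let $\mathcal U$ be the set of admissible inputs whose components other than the ninth vanish. Every member of $\mathcal U$ is an $L^1$-limit of real-analytic $4$-rigid inputs. Moreover, for the system $\Sigma_4$,
\begin{itemize}
\item if $W$ is bounded and $\epsilon(W,h)=o(h^4)$, then the $\rho$-closure of $W$ contains $\mathcal U$, and
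\item if $W$ is finitely parametrised, then $\epsilon(W,h)\ge ch^4$ for all $h\le1$, where $c>0$ depends only on $m,p,\gamma,L,M$.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to approximate inputs whose ninth component $u$ has a constant value $u_k\in[-1,1]$ on each interval $T_k=(k/N,(k+1)/N)$, $0\le k<N$. For $\eta>0$ define
\[
F(t)=\eta^2(Nt+\pi)^2+\sin^2(\pi Nt),\qquad \psi(t)=\int_0^t\frac{N\eta}{F(t')}\,dt' .
\]
On $|t-k/N|\le1/(2N)$ substitute $t=(k+\eta s)/N$. The resulting integrand in $s$ is at most $1/(\pi^2+4s^2)$. As $\eta\to0$ it tends to $1/((k+\pi)^2+\pi^2s^2)$, whose integral over $\R$ is $1/(k+\pi)$. By dominated convergence,
\[
\psi(t)\to\psi_k:=\frac1{2\pi}+\sum_{j=1}^k\frac1{j+\pi}\qquad(t\in T_k).
\]
Since $\pi$ is transcendental, the numbers $1/(j+\pi)$, $j\ge0$, are linearly independent over $\mathbb Q$, and so are the $\psi_k$. By Theorem \ref{kron}, we can choose $\omega$ so that each $\sin\omega\psi_k$ is as close to $u_k$ as we wish. Choosing $\eta$ small afterwards makes $\sin\omega\psi$ as close to $u$ in $L^1$ as we wish.

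With $\omega$ and $\eta$ fixed, define $v$ by
\begin{align*}
\hat v_1&=\delta t^2,& \hat v_2+\ii\hat v_3&=\delta(e^{2\pi\ii Nt}-1),\\
\hat v_4&=\delta/F-\delta/F(0),& \hat v_5&=\delta\psi,\\
\hat v_6&=\delta\psi^2,& \hat v_7+\ii\hat v_8&=\delta(e^{\ii\omega\psi}-1),\\
v_9&=\sin\omega\psi,& v_j&=0\quad(j>9).
\end{align*}
This input is analytic, and its first eight components tend uniformly to zero with $\delta$. For small $\delta>0$ it is therefore admissible and close to the given member of $\mathcal U$.

We check that the components are determined one after another.
\begin{itemize}
\item Component $1$ and the components $j>9$ are determined by Lemma \ref{quot} with denominator $1$.
\item Components $2$ and $3$ are determined by Lemma \ref{osc}, with $t$ in place of $\psi$.
\item The function $F$ is a linear combination of $1$, $t$, $\hat v_1$ and $\hat v_2$, so it has weight $1$. As $\hat v_4=\delta(1-F/F(0))/F$, Lemma \ref{quot} applies to component $4$.
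\item The expressions $\hat v_5=N\eta\int_0^t(\hat v_4+\delta/F(0))\,dt'$ and $\hat v_6=\hat v_5^2/\delta$ have weight $2$, so Lemma \ref{quot} applies to components $5$ and $6$.
\item Components $7$ and $8$ are now determined by Lemma \ref{osc}.
\item Finally, $\hat v_9=\delta^{-1}\int_0^t\hat v_8\,dt'$ has weight $2$, and Lemma \ref{quot} applies.
\end{itemize}
Hence $v$ is $4$-rigid. This proves the first assertion, and the second follows from Lemma \ref{crit}(a).

For the third, the $2^N$ members of $\mathcal U$ with $u_k=\pm1$ have mutual distances at least $2/N$. Rigid inputs within $1/(2N)$ of them have mutual distances at least $1/N$, so Lemma \ref{crit}(b) applies.
\end{proof}

\section{Constraints and Generalizations}\label{gen}

\subsection{Families that respect the constraints}

It is noted in \cite[Section 5.2]{ZC} that higher-order approximate inputs may violate the constraints on $v$. We show that for $m\ge7$ this is unavoidable beyond the order of Theorem \ref{three}. The oscillator of Lemma \ref{osc} is replaced by a polygonal spiral.

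Given $d_1,d_2,d_3>0$ and $\mu\ge1$, let $P:[0,\infty)\to\R^3$ be the following unit-speed path from $0$. In \emph{round} $k=0,1,\dots$ it moves by $\mu^kd_1$ along $e_1$, then by $\mu^kd_2$ along $e_2$, and then by $\mu^kd_3$ along $e_3$. Define affine functions on $\R^3$ by
\[
\beta_1(y)=1+\frac{\mu y_3}{d_3}-\frac{y_1}{d_1},\qquad
\beta_2(y)=\frac{y_1}{d_1}-\frac{y_2}{d_2},\qquad
\beta_3(y)=\frac{y_2}{d_2}-\frac{y_3}{d_3},
\]
and read indices modulo $3$. Motion along $e_j$ lowers $\beta_j$, raises $\beta_{j+1}$ and preserves $\beta_{j+2}$. Each move of $P$ along $e_j$ starts with $\beta_j>0=\beta_{j+1}=\beta_{j+2}$ and ends when $\beta_j$ reaches $0$.

\begin{lemma}\label{spiral}
Let $y:[0,T]\to\R^3$ have nondecreasing components with sum $s$ at time $s$. If
\begin{itemize}
\item $y(0)=0$ and $y(T)=P(T)$, and
\item $\int_0^T\beta_{j+2}(y)^2\,dy_j=0$ for $j=1,2,3$,
\end{itemize}
then $y=P$ on $[0,T]$.
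\end{lemma}

\begin{proof}
The path $y$ is Lipschitz, and $\beta_{j+2}(y)\dot y_j=0$ almost everywhere for each $j$. Suppose that $y=P$ up to a time $s_0<T$ at which $P$ starts a move along $e_j$. Let $s_1$ be the first later zero of $\beta_j(y)$, or $T$ if there is none. On $[s_0,s_1]$ put $\Delta=y-y(s_0)$.

Since $\beta_j(y)\dot y_{j+1}=0$, we have $\Delta_{j+1}=0$. Hence $\beta_{j+1}(y)$ and $\beta_{j+2}(y)$ are nonzero constant multiples of $\Delta_j$ and $\Delta_{j+2}$, respectively. The other two conditions then give $\Delta_{j+2}\dot\Delta_j=\Delta_j\dot\Delta_{j+2}=0$, so that $\Delta_j\Delta_{j+2}=0$. By monotonicity, one factor vanishes on the whole interval.

If it is $\Delta_j$, then $\beta_j(y)$ does not decrease. Thus $s_1=T$ and $y_j(T)=P_j(s_0)<P_j(T)$, a contradiction. So $y$ moves along $e_j$ until $s_1$, exactly as $P$ does. Induction over the finitely many moves proves the lemma.
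\end{proof}

\begin{theorem}\label{constrained}
Let $m\ge7$, and let $\mathcal U'$ be the set of admissible inputs whose components other than the seventh equal $1$. Every member of $\mathcal U'$ is a $\rho$-limit of $(3,1)$-rigid step functions. Moreover, for the system $\Sigma_3$ and $W\subset\V$,
\begin{itemize}
\item if $\epsilon(W,h)=o(h^3)$, then the $\rho$-closure of $W$ contains $\mathcal U'$, and
\item if $W$ is finitely parametrised, then $\epsilon(W,h)\ge ch^3$ for all $h\le1$, where $c>0$ depends only on $m,p,\gamma,L$.
\end{itemize}
\end{theorem}

\begin{proof}
By density, we may assume that the seventh component equals $u_k\in\{-1,1\}$ on $(k/N,(k+1)/N)$. Choose a transcendental $\mu>1$ and $\eta\in(0,1)$. Put $d=1/(1+\mu+\dots+\mu^{N-1})$, and let $P$ be the spiral with ratio $\mu$, $d_1=\eta d$ and $d_2=d_3=(1-\eta)d/2$. Its first $N$ rounds fill $[0,1]$. On all but a fraction $\eta$ of round $k$, the function $\psi=P_1$ has the constant value
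\[
\psi_k=d_1(1+\mu+\dots+\mu^k).
\]
These values are linearly independent over $\mathbb Q$.

Let $\tilde P$ be the spiral with ratio $1$ and all three lengths equal to $1/(3\omega)$, and let $\tilde\beta_j$ be its affine functions. Then $(\tilde\beta_1-\tilde\beta_2)(\tilde P(s))=g(\omega s)$, where $g$ is the $1$-periodic piecewise linear function with values $1,-1,0$ at $0,1/3,2/3$. By Theorem \ref{kron}, there is $\omega>0$ with $u_k\,g(\omega\psi_k)>0$ for all $k$. The function $g(\omega\psi)$ then has only finitely many zeros in $[0,1]$. For $0<\delta\le1$ define
\[
\hat v_j=t-\delta P_j,\qquad \hat v_{3+j}=t-\delta\,\tilde P_j\circ\psi\quad(j=1,2,3),\qquad v_7=\operatorname{sign}g(\omega\psi),
\]
and $v_j=1$ for $j>7$. This is an admissible step function. It tends in $L^1$ to the given input as $\delta$, $\eta$ and $\mu-1$ tend to zero.

Let $w\in\V$ satisfy $S_3(w)=S_3(v)$. The functions $y_j=(t-\hat w_j)/\delta$, $j=1,2,3$, have weight $1$. They are nondecreasing because $w$ is admissible. The integrals
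\[
\int_0^1(y_1+y_2+y_3-t)^2dt,\qquad \int_0^1\beta_{j+2}(y)^2\,dy_j
\]
have weight $3$ and vanish for $v$, so they vanish for $w$. Also $y(1)=P(1)$. Lemma \ref{spiral} gives $y=P$, and in particular $y_1=\psi$.

Next put $\tilde y_j=(t-\hat w_{3+j})/\delta$. In the same way, the integrals $\int(\tilde y_1+\tilde y_2+\tilde y_3-y_1)^2dt$ and $\int\tilde\beta_{j+2}(\tilde y)^2d\tilde y_j$ vanish. The $\tilde y_j$ are nondecreasing with sum $\psi$, so $\tilde y$ is a Lipschitz function of $s=\psi(t)$. Lemma \ref{spiral}, applied in this variable, gives $\tilde y=\tilde P\circ\psi$.

The integral $\int(\tilde\beta_1-\tilde\beta_2)(\tilde y)\,w_7\,dt$ has weight $2$. Hence $\int g(\omega\psi)\,w_7\,dt=\int|g(\omega\psi)|\,dt$, which forces $w_7=v_7$. For $j>7$, the equality $\hat w_j(1)=1$ forces $w_j=1$. So $v$ is $(3,1)$-rigid. The remaining assertions follow from Lemma \ref{crit}, as in Theorem \ref{barrier}.
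\end{proof}

\subsection{Systems with few inputs}

A barrier exists even for a single input, although our bound on it is weaker. There are now no spare components, and we use instead a differential equation whose solutions branch.

\begin{theorem}\label{single}
Let $m\ge1$. If $W$ is finitely parametrised, then for the system $\Sigma_{13}$ we have $\epsilon(W,h)\ge ch^{13}$ for all $h\le1$, where $c>0$ depends only on $m,p,\gamma,L,M$.
\end{theorem}

\begin{proof}
Put $T=8N$, and consider the $C^2$ solutions on $[0,T]$ of
\begin{equation}\label{branch}
(\ddot z+z)(\ddot z+\tfrac12)=0,\qquad z(0)=0,\quad\dot z(0)=1,\quad\ddot z(0)=0 .
\end{equation}
The two factors can vanish together only where $z=1/2$. On an interval where $z\ne1/2$, one of them therefore vanishes identically. Thus $z=\sin s$ until $s=\pi/6$, and every passage through the level $1/2$ has speed $\sqrt3/2$. An upward passage is followed by a sinusoidal arc of duration $2\pi/3$ or a parabolic arc of duration $2\sqrt3$. A downward passage is followed by a sinusoidal arc of duration $4\pi/3$ or a parabola that never returns. Every such succession of arcs is a solution.

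Consequently, \eqref{branch} has finitely many solutions. For each of them $\ddot z$ is $1$-Lipschitz, since the sinusoidal arcs have amplitude $1$. Different solutions give different entire functions $\kappa\mapsto\int_0^Te^{\kappa s}\ddot z\,ds$. Fix $\kappa\in[1,2]$ at which all their values differ.

Given a solution $z$, define $\xi$ and an input $v$ by
\begin{equation}\label{filter}
\xi+\kappa\hat\xi=\ddot z,\qquad \hat v_1(t)=\xi(Tt)/(2T),
\end{equation}
and $v_j=0$ for $j>1$. Then $\xi(0)=0$ and $|\dot\xi+\kappa\xi|\le1$. So $\kappa|\xi|\le1$ and $|\dot\xi|\le2$, and $v$ is admissible.

Let $S_{13}(w)=S_{13}(v)$. Then $w_j=0$ for $j>1$, since $\int\hat w_j^2dt=0$. Define $\xi^*$ and $z^*$ from $w_1$ by reading \eqref{filter} backwards, with $z^*(0)=0$ and $\dot z^*(0)=1$. As functions of $t=s/T$, the quantities $\ddot z^*$ and $z^*$ have weights $2$ and $4$. Hence
\[
\int_0^T(\ddot z^*+z^*)^2(\ddot z^*+\tfrac12)^2\,ds
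\]
has weight $13$. It vanishes for $v$, and therefore $z^*$ solves \eqref{branch}. The number $\widehat{\xi^*}(T)=e^{-\kappa T}\int_0^Te^{\kappa s}\ddot z^*ds$ has weight $2$, so it equals $\hat\xi(T)$. By the choice of $\kappa$ we get $z^*=z$, and thus $v$ is $13$-rigid.

Now choose either arc at each of the first $N$ upward passages, and sinusoidal arcs elsewhere. Consecutive upward passages are less than $8$ apart, so all these choices occur before $T-\pi/3$. Suppose that two of the $2^N$ solutions first differ at the passage $s_0$. The corresponding functions $\xi$ and $\xi'$ agree up to $s_0$, while at $s_0+\pi/3$ the two values of $\ddot z$ are $-1$ and $-1/2$. By \eqref{filter},
\[
1/2\le(1+2\pi/3)\,\|\xi-\xi'\|_\infty .
\]
So $\|\xi-\xi'\|_\infty\ge1/7$, and the two inputs have distance at least $1/(112N)$. Lemma \ref{crit}(b) completes the proof.
\end{proof}

\section{Concluding Remarks}\label{concl}

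Over all smooth input-affine systems, the best local error of a family in the sense of Definition \ref{fam} is $O(h^4)$ when $m\ge9$. For families of admissible inputs it is $O(h^3)$ when $m\ge7$. Counting equations does not reveal these limits. The truncated signatures form a finite-dimensional set, but some of them have only one preimage, and these preimages are dense in an infinite-dimensional set of inputs.

We do not claim that the numbers $7$, $9$ and $13$ are minimal. For $m\le8$ we only locate the best order between $4$ and $13$, and for admissible families with $m\le6$ between $3$ and $13$. The amplitude $M$ in Theorem \ref{four} is large. It must exceed $1$ when $m\ge7$, and we do not know whether every $M>1$ suffices.

The constants in the lower bounds come from compactness and may decrease very quickly with $p$. Our results therefore do not exclude high accuracy over a practical range of step sizes, or higher order for methods in which the number of parameters grows as $h\to0$.

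\end{document}
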